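# A short proof that Thompson Sampling is optimal for support-aware CVaR bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Gautron, Kaufmann and Maillard (2021) proved that two Thompson Sampling algorithms are asymptotically optimal when arms are compared by their Conditional Value at Risk (CVaR): M-CVTS for multinomial rewards, and B-CVTS for continuous bounded rewards. We give one short, elementary proof of both theorems. The hard step is to show that the best arm recovers from unlucky early rewards. We express both its rewards and its Dirichlet weights through uniform samples, which reduces this step to counting histograms. The proof uses no duality, no compactness argument and no Kullback–Leibler lower bound on Dirichlet tails. It also shows that the regret bound of B-CVTS holds without the continuity assumption.

## 1 Introduction

In a risk-aware bandit problem, a learner judges each arm by the lower tail of its rewards. At each round $t$ she selects an arm $A_t\in\{1,\dots,K\}$ and receives an independent reward from its unknown distribution $\nu_{A_t}$. Fix $\alpha\in(0,1]$ and write $\mu(f)=\int f\,d\mu$. The *Conditional Value at Risk* of a distribution $\mu$ at level $\alpha$ is

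$$
C_\alpha(\mu)=\sup_{y\in\mathbb R}\mu(f_y),\qquad f_y(x)=y-\frac{(y-x)^+}{\alpha}. \tag{1}
$$

Let $c^\star=\max_k C_\alpha(\nu_k)$ and $\Delta_k=c^\star-C_\alpha(\nu_k)$, and let $N_k(T)$ be the number of pulls of arm $k$ in the first $T$ rounds. The *CVaR regret* is

$$
\mathcal R(T)=\sum_{k=1}^K\Delta_k\,\mathbb E[N_k(T)].
$$

The main results of Baudry et al. (2021), their Theorems 2 and 3, say that M-CVTS and B-CVTS attain the best possible coefficient of $\log T$ in this regret. This paper gives a simpler proof of both.

**Related work.** The original proof adapts the analysis of Riou and Honda (2020) for the mean, and treats the two algorithms separately. It rests on four boundary crossing bounds for Dirichlet vectors, a dual formula for the complexity term $\mathcal K_{\inf}$, and continuity properties of $\mathcal K_{\inf}$ obtained from Berge's theorem and from Agrawal, Koolen and Juneja (2021). The best arm is studied in three regimes of its empirical CVaR. For B-CVTS, one regime needs a peeling argument that uses a bounded density.

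Chang and Tan (2022) extend the multinomial theorem to other risk functionals, again through upper and lower Dirichlet tail bounds. For the mean, Baudry, Suzuki and Honda (2023) simplify the analysis by modifying the algorithm, and still need such two-sided bounds. Belomestny et al. (2023) sharpen these bounds by complex analysis and apply them with a different prior.

The closest recent work is Chang (2026), which states an optimality theorem for continuous risk functionals. It assumes bounded densities and a unique best arm, so it does not cover multinomial rewards. It imports a tail bound and a semicontinuity result from Chang and Tan, and adds compactness arguments. In its main text (Section 6.3.2), the rounds in which the best arm has an atypical sample are handled by the DKW inequality. That inequality bounds the probability of such a sample, but not the number of rounds for which the sample stays in place. Proposition 2 below controls the latter quantity.

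**Contributions.** We treat both algorithms at once. Our main tool is Lemma 3, a statement about two independent uniform samples. It replaces the three regimes, both lower bounds on crossing probabilities and the peeling argument. For sub-optimal arms, a mixture argument (Lemma 1) and a pointwise density bound (Lemma 2) replace duality and the continuity theory of $\mathcal K_{\inf}$. We use only textbook facts without proof: the basic properties of Dirichlet distributions, and the Hoeffding, Pinsker and data-processing inequalities.

Several ingredients come from earlier work.

- The regret decomposition is that of Agrawal and Goyal (2013), in the form of Lattimore and Szepesvári (2020, Theorem 36.2).
- Writing Dirichlet weights as uniform spacings is how Rubin (1981) defines the Bayesian bootstrap. Comparing data with uniform order statistics underlies the confidence bounds of Anderson (1969) and Learned-Miller and Thomas (2019).
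- Cancelling the probability of a histogram against a crossing probability appears, through Kullback–Leibler estimates, in Riou and Honda (2020), Baudry et al. (2021) and Saux (2024, Lemma E.5).
- Lemma 1 adapts the mixture argument used for the mean, for instance by Garivier et al. (2022). Lemma 2 is a variant of Lemma 13 of Riou and Honda (2020). Applying such a bound on a finite partition follows Ganesh and O'Connell (2000), and is also done by Chang (2026).

To our knowledge, Lemma 3 and the reduction of the regret analysis to it are new.

## 2 Thompson Sampling Algorithms

**Notations.** We write $F_\mu$ for the distribution function of $\mu$, and $x_{(1)}\le\dots\le x_{(N)}$ for the sorted values of $x_1,\dots,x_N$. We use two standard properties of Dirichlet vectors (Devroye, 1986, Chapters V and XI).

- *Aggregation.* Summing the coordinates of a Dirichlet vector over groups gives a Dirichlet vector, whose parameters are summed over the same groups.
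- *Spacings.* The lengths of the $N+1$ intervals into which $N$ independent uniform points cut $[0,1]$ have distribution $\mathrm{Dir}(1,\dots,1)$.

At round $t$, both algorithms draw a random distribution $W_k(t)$ independently for each arm $k$. They then pull an arm with the largest index $c_{k,t}=C_\alpha(W_k(t))$. The tie-breaking rule plays no role.

**M-CVTS.** Arm $k$ is supported in a known finite set $\mathcal X_k\subset\mathbb R$. The probability vector of $W_k(t)$ is Dirichlet. Its parameter at $x\in\mathcal X_k$ is one plus the number of times arm $k$ has returned $x$.

**B-CVTS.** Arm $k$ is supported in a known interval $\mathcal X_k=[0,B_k]$, with $B_k>0$. The distribution $W_k(t)$ puts $\mathrm{Dir}(1,\dots,1)$ weights on the list formed by $B_k$ and the past rewards of arm $k$, with repetitions kept.

**A common form.** Call *anchors* of arm $k$ all the points of $\mathcal X_k$ for M-CVTS, and the single point $B_k$ for B-CVTS. By aggregation, both algorithms put $\mathrm{Dir}(1,\dots,1)$ weights on the list formed by the anchors and the past rewards. In both cases $B_k:=\max\mathcal X_k$ is an anchor. We work with this common form from now on.

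## 3 Regret Analysis

### 3.1 Asymptotic optimality in CVaR bandits

Let $\mathcal F_k$ be a class of distributions on $\mathcal X_k$. For an arm with $\Delta_k>0$, the complexity term $\mathcal K_{\inf}^{\alpha,\mathcal F_k}(\nu_k,c^\star)$ is

$$
\mathcal K_k=\inf\{\mathrm{KL}(\nu_k,\mu):\ \mu\in\mathcal F_k,\ C_\alpha(\mu)\ge c^\star\},
$$

with $\inf\emptyset=\infty$ and $1/\infty=0$. In view of the lower bound of Baudry et al. (2021, Theorem 1), an algorithm is called *asymptotically optimal* if $\limsup_T\mathbb E[N_k(T)]/\log T\le1/\mathcal K_k$ for every such arm.

The value of $\mathcal K_k$ may depend on the class, so we state what we need from it.

**Definition 1.** The class $\mathcal F_k$ is *admissible* if it contains $\nu_k$ and the uniform distribution on $\mathcal X_k$, and is closed under finite mixtures and under conditioning on intervals of positive mass. Single points count as intervals.

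The class of all distributions on $\mathcal X_k$ is admissible. So is the class of continuous distributions on $[0,B_k]$ when it contains $\nu_k$, whether "continuous" means atomless, having a density, or having a bounded density.

### 3.2 Regret guarantees for M-CVTS and B-CVTS

**Theorem 1.** *Let $\alpha\in(0,1]$, let each $\nu_k$ be any distribution on $\mathcal X_k$, and let each $\mathcal F_k$ be admissible. Under M-CVTS or B-CVTS, for every arm with $\Delta_k>0$ and every $\kappa\in(0,\mathcal K_k)$,*

$$
\mathbb E[N_k(T)]\le\frac{\log T}{\kappa}+O(1).
$$

*Consequently,*

$$
\mathcal R(T)\le\sum_{k:\Delta_k>0}\frac{\Delta_k\log T}{\mathcal K_k}+o(\log T).
$$

Taking all distributions on a finite $\mathcal X_k$ gives Theorem 2 of Baudry et al. (2021). Taking the continuous distributions on $[0,B_k]$ gives their Theorem 3. Taking all distributions on $[0,B_k]$ covers rewards with atoms. The best arm need not be unique.

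Assume that arm 1 is optimal. Let $X_{k,1},X_{k,2},\dots$ be the successive rewards of arm $k$, drawn in advance. Let $W_{k,n}$ put $\mathrm{Dir}(1,\dots,1)$ weights on the anchors and the first $n$ of these rewards. For a threshold $c$, define the crossing probability

$$
P_{k,n}=\mathbb P\big(C_\alpha(W_{k,n})\ge c\mid X_{k,1},\dots,X_{k,n}\big).
$$

For every $c$ and every $k\ne1$, the usual decomposition gives

$$
\mathbb E[N_k(T)]\le1+\underbrace{\sum_{n\ge0}\mathbb P\Big(P_{k,n}>\frac1T\Big)}_{\text{(Post-CV)}}+\underbrace{\sum_{n\ge0}\mathbb E\Big[\frac1{P_{1,n}}-1\Big]}_{\text{(Pre-CV)}}. \tag{2}
$$

These sums play the roles of the *post-convergence* and *pre-convergence* terms of the original analysis.

**Proposition 1 (Post-convergence).** *If $\Delta_k>0$ and $0<\kappa<\mathcal K_k$, there is a threshold $c<c^\star$ for which $\sum_{n\ge0}\mathbb P(P_{k,n}>e^{-\kappa n})<\infty$.*

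**Proposition 2 (Pre-convergence).** *For every threshold $c<c^\star$, the sum (Pre-CV) is finite.*

*Proof of Theorem 1.* Take $c$ from Proposition 1. The terms of (Post-CV) with $n<(\log T)/\kappa$ contribute at most $(\log T)/\kappa+1$. For the other terms $1/T\ge e^{-\kappa n}$, so their sum is bounded independently of $T$. By Proposition 2, (Pre-CV) is a finite constant. This proves the first claim. For the second, divide by $\log T$, let $T\to\infty$, and then let $\kappa\uparrow\mathcal K_k$. ∎

Appendix A proves (2) and the two propositions, using the tools below.

### 3.3 Technical tools

**Two properties of the CVaR.**

- **(C1)** Each $f_y$ is $(1/\alpha)$-Lipschitz and satisfies $f_y(x)\le x$.
- **(C2)** If $\mu$ and $\nu$ are supported in a common interval of length $R$ and $F_\mu\le F_\nu+\varepsilon$, then $C_\alpha(\mu)\ge C_\alpha(\nu)-\varepsilon R/\alpha$.

The first is immediate from (1). The second follows from $\mu(f_y)=y-\alpha^{-1}\int_{-\infty}^yF_\mu(x)\,dx$. Together with Pinsker's inequality, (C2) shows that $\mathcal K_k>0$ whenever $\Delta_k>0$.

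**Sub-optimal arms.** The first lemma leaves room to lower the threshold below $c^\star$. The second bounds the tail of a Dirichlet vector of fixed dimension.

**Lemma 1.** *If $\mathcal F_k$ is admissible, $\Delta_k>0$ and $0<\kappa<\mathcal K_k$, then*

$$
\sup\{C_\alpha(\mu):\ \mu\in\mathcal F_k,\ \mathrm{KL}(\nu_k,\mu)\le\kappa\}<c^\star.
$$

**Lemma 2.** *Let $p\in\mathbb R^d$ be a probability vector, $\gamma\in(0,1)$ and $n\ge1$. Let $a_1,\dots,a_d$ be integers with $|a_j-np_j|\le\gamma np_j$ for all $j$. If $w\sim\mathrm{Dir}(a_1+1,\dots,a_d+1)$, then for every $u\ge0$,*

$$
\mathbb P\big(\mathrm{KL}(p,w)\ge u\big)\le(2n+1)^d\exp\big(-n[(1-\gamma)u-2\gamma\log d]\big).
$$

**The optimal arm.** The next lemma involves neither the reward distribution nor the CVaR.

**Lemma 3.** *Let $\varepsilon\in(0,1)$, and let $U_1,\dots,U_N,V_1,\dots,V_N$ be independent and uniform on $(0,1)$. Set $Q_0=1$ and*

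$$
Q_N=\mathbb P\big(U_{(i)}\le V_{(i)}+\varepsilon\text{ for all }i\le N\ \big|\ V\big).
$$

*Then $\sum_{N\ge0}\mathbb E[1/Q_N-1]<\infty$.*

In the application, $V$ generates the rewards and $U$ generates the weights. If the order statistics of $U$ track those of $V$, the weights undo the sampling error in the rewards, however large it is.

The idea of the proof is as follows. Cut $(0,1)$ into short bins, and let $\pi$ be the common distribution of the histograms of $U$ and $V$. If $V$ has histogram $h$, then $U$ reproduces it with probability $\pi(h)$. Hence $\mathbb E[1/Q_N]\le\sum_h\pi(h)/\pi(h)$, which is the number of histograms and is polynomial in $N$. Allowing $U$ to have a nearby histogram improves this bound to $1$ plus an exponentially small term.

The three lemmas are proved in Appendix B.

**Remark.** The proof of Proposition 2 uses the CVaR only through (C2), so it applies to any criterion with that property. The constants it produces are very large. Like the original theorems, Theorem 1 is a first-order asymptotic statement.

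## A Proof of Theorem 1: analysis of M-CVTS and B-CVTS

### A.1 Proof of Equation (2)

We may assume that (Pre-CV) is finite, so that all $P_{1,n}$ are almost surely positive. Let $\mathcal G_t$ be generated by all the variables $X_{j,i}$ and by the algorithm's random draws before round $t$. Given $\mathcal G_t$, the indices of round $t$ are independent, and $c_{j,t}\ge c$ has probability $P_j(t):=P_{j,N_j(t-1)}$.

Each pull of arm $j$ increases $N_j$ by one. Therefore, for any nonnegative random variables $Z_n$,

$$
\sum_{t=1}^T\mathbf 1(A_t=j)\,Z_{N_j(t-1)}\le\sum_{n\ge0}Z_n. \tag{3}
$$

If $A_t=k$, one of three events occurs. We bound the expected number of rounds $t\le T$ for each.

1. *$A_t=k$ and $P_k(t)>1/T$.* By (3), these rounds contribute at most (Post-CV).

2. *$c_{k,t}\ge c$ and $P_k(t)\le1/T$.* This has probability at most $1/T$ in each round, so these rounds contribute at most $1$.

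3. *All indices are below $c$.* Let $E_t=\{c_{j,t}<c\text{ for all }j\ne1\}$. Arm 1 is pulled on $E_t\cap\{c_{1,t}\ge c\}$, so conditional independence gives
$$
\begin{aligned}
\mathbb P(E_t,\ c_{1,t}<c\mid\mathcal G_t)&=\Big(\frac1{P_1(t)}-1\Big)\mathbb P(E_t,\ c_{1,t}\ge c\mid\mathcal G_t)\\
&\le\Big(\frac1{P_1(t)}-1\Big)\mathbb P(A_t=1\mid\mathcal G_t).
\end{aligned}
$$
Take expectations and sum over $t$. By (3), these rounds contribute at most (Pre-CV). ∎

### A.2 Proof of Proposition 1: the post-convergence term

Fix $\kappa'\in(\kappa,\mathcal K_k)$. Let $\bar c<c^\star$ be the supremum in Lemma 1 for $\kappa'$, and choose $c\in(\bar c,c^\star)$.

Partition $\mathcal X_k$ into finitely many cells of diameter less than $\alpha(c-\bar c)$. Use single points for M-CVTS and intervals of equal length for B-CVTS, so that each cell contains at most one anchor. Discard the cells that have zero $\nu_k$-mass and no anchor, since almost surely they receive no weight. Call the remaining cells $I_1,\dots,I_d$, and set

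$$
p_j=\nu_k(I_j),\qquad w_j=W_{k,n}(I_j).
$$

Let $\lambda_j=\nu_k(\cdot\mid I_j)$ if $p_j>0$, and let $\lambda_j$ be uniform on $I_j$ otherwise. The mixture $\mu=\sum_jw_j\lambda_j$ belongs to $\mathcal F_k$, and $\mathrm{KL}(\nu_k,\mu)=\mathrm{KL}(p,w)$. It gives each cell the same mass as $W_{k,n}$ does, so (C1) yields $C_\alpha(\mu)>C_\alpha(W_{k,n})-(c-\bar c)$. By the definition of $\bar c$,

$$
C_\alpha(W_{k,n})\ge c\ \Longrightarrow\ C_\alpha(\mu)>\bar c\ \Longrightarrow\ \mathrm{KL}(p,w)>\kappa'. \tag{4}
$$

Choose $\gamma\in(0,1)$ so small that $\kappa'':=(1-\gamma)\kappa'-2\gamma\log d>\kappa$. Let $a_j+1$ be the number of entries in $I_j$ of the list formed by the anchors and the first $n$ rewards. Define

$$
G_n=\{|a_j-np_j|\le\gamma np_j\text{ for all }j\}.
$$

If $p_j=0$, then $a_j=0$ almost surely. If $p_j>0$, then $a_j$ is within $1$ of a $\mathrm{Binomial}(n,p_j)$ variable. Hoeffding's inequality therefore gives $\sum_n\mathbb P(G_n^c)<\infty$.

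On $G_n$, aggregation shows that $w\sim\mathrm{Dir}(a_1+1,\dots,a_d+1)$ given the rewards. By (4) and Lemma 2, on $G_n$ we have

$$
P_{k,n}\le(2n+1)^de^{-\kappa''n}.
$$

The right-hand side is at most $e^{-\kappa n}$ for all large $n$. For those $n$, $\mathbb P(P_{k,n}>e^{-\kappa n})\le\mathbb P(G_n^c)$, which is summable. ∎

### A.3 Proof of Proposition 2: the pre-convergence term

Write $F=F_{\nu_1}$ and $B=B_1$. Let $R$ be the diameter of $\mathcal X_1$ and $m$ the number of anchors of arm 1. Choose $\varepsilon\in(0,1)$ with $2\varepsilon R/\alpha\le c^\star-c$. Fix $n\ge0$, set $N=n+m-1$, and take $U,V$ as in Lemma 3.

**Rewards from $V$.** Realize the first $n$ rewards as $x_i=\inf\{x:F(x)\ge V_i\}$, so that $V_i\le F(x_i)$ for $i\le n$. Let $x_{n+1},\dots,x_N$ be the anchors other than $B$. The event

$$
E=\{V_i\le\varepsilon\text{ for }n<i\le N\}
$$

is independent of the rewards and has probability $\varepsilon^{m-1}$. For B-CVTS it is the whole space. On $E$ we have $V_i\le F(x_i)+\varepsilon$ for every $i\le N$. Sorting preserves coordinatewise inequalities and $F$ is nondecreasing, so on $E$,

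$$
V_{(i)}\le F(x_{(i)})+\varepsilon\qquad\text{for all }i\le N. \tag{5}
$$

**Weights from $U$.** Set $U_{(0)}=0$. The distribution $\mathrm{Dir}(1,\dots,1)$ is invariant under permutations, so the spacings property lets us realize $W_{1,n}$ as

$$
W=\sum_{i=1}^N\big(U_{(i)}-U_{(i-1)}\big)\delta_{x_{(i)}}+\big(1-U_{(N)}\big)\delta_B.
$$

**Comparison.** Suppose that $E$ holds and that $U_{(i)}\le V_{(i)}+\varepsilon$ for all $i\le N$. For $x<B$, let $r=\#\{i\le N:x_i\le x\}$. If $r=0$, then $F_W(x)=0$. Otherwise (5) gives

$$
F_W(x)=U_{(r)}\le V_{(r)}+\varepsilon\le F(x_{(r)})+2\varepsilon\le F(x)+2\varepsilon.
$$

For $x\ge B$, both distribution functions equal $1$. Thus $F_W\le F+2\varepsilon$ everywhere, and (C2) gives $C_\alpha(W)\ge c$.

It follows that $P_{1,n}\ge Q_N$ on $E$. Since $P_{1,n}$ is independent of $E$ and $1/Q_N-1\ge0$,

$$
\varepsilon^{m-1}\,\mathbb E\Big[\frac1{P_{1,n}}-1\Big]=\mathbb E\Big[\mathbf 1_E\Big(\frac1{P_{1,n}}-1\Big)\Big]\le\mathbb E\Big[\frac1{Q_{n+m-1}}-1\Big].
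$$

The right-hand side is summable over $n$ by Lemma 3. ∎

## B Auxiliary results

### B.1 Proof of Lemma 1

Fix $a\in(C_\alpha(\nu_k),c^\star)$ and let $J=(-\infty,a]$. Then $\nu_k(J)>0$, since otherwise $C_\alpha(\nu_k)\ge\nu_k(f_a)=a$. Fix also $\eta\in(0,1)$ with $\kappa-\log(1-\eta)<\mathcal K_k$.

Let $\mu\in\mathcal F_k$ satisfy $\mathrm{KL}(\nu_k,\mu)\le\kappa$. Data processing on the partition $\{J,J^c\}$ gives $\kappa\ge\nu_k(J)\log(1/\mu(J))-\log2$. Hence

$$
\mu(J)\ge\delta:=\exp\big(-(\kappa+\log2)/\nu_k(J)\big)>0.
$$

Take any $y$ with $D:=\mu(f_y)-a>0$. By (C1), $f_y\le a$ on $J$, so $\int_{J^c}(f_y-a)\,d\mu\ge D$. In particular $\mu(J^c)>0$, and

$$
\mu'=(1-\eta)\mu+\eta\,\mu(\cdot\mid J^c)
$$

belongs to $\mathcal F_k$. Since $\mu'\ge(1-\eta)\mu$, we have $\mathrm{KL}(\nu_k,\mu')\le\kappa-\log(1-\eta)<\mathcal K_k$. This forces $C_\alpha(\mu')<c^\star$, and therefore

$$
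c^\star-a>\mu'(f_y)-a\ge(1-\eta)D+\frac{\eta D}{1-\delta}\ge(1+\eta\delta)D.
$$

So $\mu(f_y)\le a+(c^\star-a)/(1+\eta\delta)$, which also holds when $D\le0$. This bound is smaller than $c^\star$ and depends on neither $y$ nor $\mu$. ∎

### B.2 Proof of Lemma 2

The hypothesis gives $a_j\ge0$, with $a_j=0$ when $p_j=0$, and $s:=\sum_ja_j\le2n$. Products below run over the indices with $p_j>0$. With respect to the uniform probability measure on the simplex, the density of $w$ is

$$
\binom{s+d-1}{d-1}\frac{s!}{\prod_ja_j!}\prod_jw_j^{a_j}\ \le\ (2n+1)^d\prod_j\Big(\frac{w_j}{p_j}\Big)^{a_j}.
$$

Here we used $\binom{s+d-1}{d-1}\le(s+1)^{d-1}$, and the fact that the multinomial probability $\frac{s!}{\prod_j a_j!}\prod_j p_j^{a_j}$ is at most $1$.

Let $H(p)\le\log d$ be the entropy of $p$. Since $w_j,p_j\le1$,

$$
\prod_j\Big(\frac{w_j}{p_j}\Big)^{a_j}\le\prod_j\frac{w_j^{(1-\gamma)np_j}}{p_j^{(1+\gamma)np_j}}=\exp\big(-n[(1-\gamma)\mathrm{KL}(p,w)-2\gamma H(p)]\big).
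$$

Integrating over the set $\{w:\mathrm{KL}(p,w)\ge u\}$ proves the lemma. ∎

### B.3 Proof of Lemma 3

Let $N\ge1$. Cut $(0,1)$ into $L=\lceil3/\varepsilon\rceil$ bins of equal length, numbered from left to right. A sample of size $N$ has one of at most $(N+1)^L$ histograms $h=(h_1,\dots,h_L)$. For a uniform sample, $h$ has probability

$$
\pi(h)=\frac{N!}{L^N\,h_1!\cdots h_L!}.
$$

Put $S_j=h_1+\dots+h_j$ and $S_0=0$. The $i$-th smallest point lies in bin

$$
b_i(h)=1+\#\{j\ge1:S_j<i\}.
$$

Call two histograms $g$ and $h$ *close* if $|b_i(g)-b_i(h)|\le2$ for all $i$, and let $\mathcal N(h)$ be the set of histograms close to $h$. If the histograms of $U$ and $V$ are close, then $|U_{(i)}-V_{(i)}|\le3/L\le\varepsilon$ for all $i$. Hence

$$
\mathbb E\Big[\frac1{Q_N}\Big]\le\sum_h\frac{\pi(h)}{\pi(\mathcal N(h))}. \tag{6}
$$

Set $s=\lfloor N/(2L^3)\rfloor$. Call $h$ *flat* if $|h_j-h_{j+1}|\le2s$ for all $j<L$.

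**Flat histograms are all close to one another.** If $h$ is flat, any two of its counts differ by at most $2sL\le N/L^2$. So each count is within $N/L^2$ of the average $N/L$, and $|S_j-jN/L|\le N/L$ for all $j$. For $b=b_i(h)$, the inequalities $S_{b-1}<i\le S_b$ then give

$$
\frac{iL}{N}-1\le b<\frac{iL}{N}+2.
$$

This interval does not depend on $h$, and any two integers in it differ by at most $2$. Thus $\mathcal N(h)$ contains every flat histogram, and the flat histograms together contribute at most $1$ to (6).

**Every other histogram is close to a much likelier one.** If $h$ is not flat, two adjacent bins have counts $u$ and $v$ with $u>v+2s$. Move $s$ points from the fuller bin to the other, and call the result $g$. At most one partial sum $S_j$ changes, so each $b_i$ changes by at most $1$ and $g\in\mathcal N(h)$. Moreover,

$$
\frac{\pi(g)}{\pi(h)}=\prod_{\ell=1}^s\frac{u-s+\ell}{v+\ell}\ge\prod_{\ell=1}^s\Big(1+\frac s{v+\ell}\Big)\ge\Big(1+\frac sN\Big)^s.
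$$

So $h$ contributes at most $(1+s/N)^{-s}$ to (6).

Combining the two cases,

$$
\mathbb E\Big[\frac1{Q_N}-1\Big]\le(N+1)^L\Big(1+\frac sN\Big)^{-s}.
$$

This is finite for every $N$. Since $s/N\to1/(2L^3)>0$, it decays exponentially in $N$, and the series converges. ∎
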